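# Randomized polygonal billiards are dense from every starting point and disjoint segment mirrors cannot trap a point source

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billiard samplers, such as the one with which Gelly, Ruette and Teytaud generate the offspring of their Estimation of Distribution Algorithm, start from an arbitrary feasible point and randomize only the direction. Ergodic theorems hold for almost every starting point and do not cover this situation. We study it in the plane. We prove that in every polygon, whatever its angles, and from every starting point, the billiard trajectory in almost every direction is dense. If two sides make an angle that is an irrational multiple of $\pi$, the trajectory is dense in position and direction together. Two consequences are: (i) a point source never leaves a dark open region in a mirrored polygonal room; (ii) almost every ray from a point source escapes from any finite family of disjoint segment mirrors, which proves a conjecture of O'Rourke and Petrovici. We do not prove equidistribution, and we do not treat higher dimensions.

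**Keywords**

Theory, billiard sampling, randomized algorithms, polygonal billiards, illumination, flat surfaces.

## 1 Introduction

The algorithms BEDA and BREDA of Gelly, Ruette and Teytaud [5] explore the set of parameters that agree with an observed ranking. As in Bayes point machines [7], this is done with a billiard. Algorithm 4 of [5] finds one feasible point, draws one direction at random, and follows the reflected trajectory. Its justification in [5] is a conjecture of ergodicity for constraints in general position.

Even ergodicity would leave a gap. The starting point is supplied by a solver, and the trajectories through one point form a null set. A prior question is whether a bad starting point can hide a whole region from the sampler. We show that in the plane it cannot. We first fix the notations, then review the state of the art, and then outline the paper.

### Definitions and notations

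A *polygon* is a bounded connected open set $P\subset\mathbb R^2$ whose boundary is a finite union of segments. Holes and two-sided slits are allowed. Trajectories have unit speed, are reflected by the sides, and stop at vertices. From a given point, only countably many directions lead to a vertex. The polygon is *rational* if the angle between any two sides belongs to $\pi\mathbb Q$, and *irrational* otherwise.

A *flat surface* is a compact connected oriented surface $M$ without boundary, with a metric that is Euclidean except at finitely many cone points. The total angle at $p\in M$ is $\alpha_p$, and the directions at $p$ form the circle $\mathbb R/\alpha_p\mathbb Z$. The *holonomy group* consists of the rotations obtained by parallel transport along loops that avoid the cone points.

The *double* of a polygon is obtained by completing it for its path metric and gluing two copies along the boundary. It is a flat surface whose geodesics project to the billiard trajectories. Its holonomy group is generated by the products of two reflections in the directions of sides, so it is finite exactly when the polygon is rational.

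### Billiards as samplers

In a rational polygon, every infinite trajectory is dense, except in countably many directions [8, 22], and almost every direction is uniquely ergodic [9]. Approximation by rational polygons gives ergodicity for a residual set of polygons [9] and for polygons with extremely well approximable angles [20]. Recent preprints prove ergodicity and weak mixing for every triangle with an irrational angle [14, 15]. These theorems on irrational polygons concern almost every initial condition, and give no information on a prescribed starting point. We do not use them.

Some directions must be excluded. Besides periodic trajectories, some triangles have trajectories that are neither periodic nor dense [18].

### Illumination and trapped light

If the starting point is seen as a light source, our question becomes a form of the illumination problem. Tokarsky [19] built a polygon in which one point is dark. In a rational polygon, a source leaves only finitely many dark points [10, 21]. For a general polygon it was, to our knowledge, unknown whether an open region can be dark.

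O'Rourke and Petrovici [16] conjectured that finitely many disjoint two-sided segment mirrors cannot trap all the light of a point source. This is Problem 31 of [2]. The case of rational angles was settled by Milovich [11]. In general, individual rays can be trapped aperiodically [13].

### Overview of the paper

Section 2 states the results and reduces them to a theorem on flat surfaces. Its proof compares two estimates at a small scale $\varepsilon$.

In Section 3 we measure the set of rays, issued from singular points, that lie at the frontier between escape and survival at scale $\varepsilon$. This measure is $o(1/\log(1/\varepsilon))$ along a sequence of scales. We use a quantitative form of Keane's strip argument [8, 1] and an estimate in the spirit of Minsky and Weiss [12].

In Section 4 we show that trapping a positive measure of rays forces the same quantity to be at least of order $1/\log(1/\varepsilon)$. The tool is the energy of angular Fourier modes. It is due to Guillemin and Kazhdan [6], and its form with the Hilbert transform to Pestov and Uhlmann [17]. It was developed on singular flat surfaces by Forni [3] and Forni and Moll [4], and to our understanding it also underlies [14]. What is new is the function to which we apply it, and the estimate of its energy by the count of Section 3.

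## 2 Some robustness results for randomized billiards

**Theorem 1: Density from every starting point.** *Let $P$ be a polygon and let $x_0\in P$. For almost every direction, the forward trajectory from $x_0$ is dense in $P$. If $P$ is irrational, then for almost every direction the forward orbit is dense in $P\times S^1$.*

By passing to the double, Theorem 1 follows from the next statement, which also allows starting points on sides and at vertices. It is proved in Sections 3 and 4.

**Theorem 1′.** *Let $M$ be a flat surface and let $x_0\in M$. For almost every direction at $x_0$, the forward geodesic is dense in $M$. If the holonomy group is infinite, then for almost every direction its tangent vectors are dense in the unit tangent bundle of the regular part of $M$.*

**Corollary: no dark region.** *In any polygon and for any point source in it, the set of points that receive no light is nowhere dense. This remains true if the source emits only in a nonempty open interval of directions.*

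**Proof.** Some emitted trajectory is dense. Each interior point that it reaches at a positive time has a neighborhood lit by nearby directions. □

**Corollary: mirrors cannot trap a point source.** *Consider finitely many pairwise disjoint closed segments in the plane, reflecting on both sides, and a source outside them. Almost every ray from the source escapes to infinity.*

**Proof.** Take an open square containing the convex hull of the source and the mirrors, and remove the mirrors from it. Disjoint segments do not disconnect the square, so this gives a polygon. By Theorem 1, almost every trajectory leaves the convex hull. It does so before touching the sides of the square. From then on, the ray in the plane meets no mirror. □

**Corollary: worst case on the starting point.** *Let $U$ be a nonempty open subset of a polygon $P$. For a uniformly random direction,*
$$\lim_{T\to\infty}\ \sup_{x\in P}\ \mathbb P(\text{the trajectory from }x\text{ avoids }U\text{ up to time }T)=0.$$

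**Proof.** We work on the double $M$. Let $U'$ be a disc with closure in $U$, and fix $p\in M$ and $\eta>0$. By Theorem 1′, there are $T_p$ and $\kappa>0$ with the following property. Outside a set of directions of measure $\eta$, the geodesic from $p$ enters $U'$ before time $T_p$, and every parallel geodesic at distance less than $\kappa$ follows it into $U$.

A geodesic from a point close to $p$ leaves the neighborhood of $p$ as such a parallel. The corresponding direction at $p$ has a density bounded by a constant $C$ depending only on $M$. So from every point near $p$, the set $U$ is reached before time $T_p+1$ with probability at least $1-C\eta$. We conclude by compactness. □

**Interpretation.** Suppose that the parameter in Algorithm 4 of [5] is two-dimensional, that its prior is uniform on a convex polygon, and that comparisons give affine constraints, as for translated sphere functions. Whichever interior feasible point the solver returns, the billiard almost surely visits every open set of feasible parameters. No general position assumption is needed.

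## 3 Critical rays, and how to count them

If the holonomy group is finite, a finite branched cover of $M$ is a translation surface. On a translation surface, outside a countable set of directions, every infinite forward geodesic is dense [8, 22]. This gives Theorem 1′ in that case. From now on the holonomy group is infinite.

### 3.1 The gate and the rays

A *gate* is a small rectangle in $M$. After rescaling the metric, it is $[-1,1]\times[-\delta,\delta]$, with $0<\delta\le1/2$, at the center of an embedded Euclidean disc of radius $1000$ that contains neither $x_0$ nor a cone point. A geodesic *crosses* at time $t$ if at that time:

- it lies on $\{0\}\times(-\delta,\delta)$ and moves to the right;
- its supporting line in the disc meets both segments $\{\pm1\}\times(-\delta,\delta)$.

Every nonempty open set of unit vectors contains all the crossing vectors of some gate. Using a countable base, it is therefore enough to prove that, for a fixed gate, almost every geodesic from $x_0$ crosses.

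**Notations.** Let $\Sigma$ consist of the cone points, $x_0$ and the four corners of the gate. Let $\Omega$ be the unit tangent bundle of $M\setminus\Sigma$, with the measure vol given by area times angle. A *saddle connection* is a geodesic segment that meets $\Sigma$ exactly at its two ends.

Choose $\rho\le1$ such that the closed discs of radius $\rho$ around the points of $\Sigma$ are disjoint embedded cones. The widths $\varepsilon,\eta,\kappa$ below are less than $\rho/1000$. Constants $C$ depend only on $M$, $x_0$ and the gate.

Let $\varphi_t$ be the geodesic flow. Let $\psi_y$ move a vector parallel to itself by a distance $y$ to its left. Both flows preserve vol. The *clearances* $\ell^\pm(z)\in(0,\infty]$ are the values of $y>0$ at which $\psi_{\pm y}z$ reaches $\Sigma$. If $\ell^+\ge\kappa$ along a geodesic segment, its left translates by at most $\kappa$ fill a *free rectangle*, that is, an isometrically immersed rectangle whose interior avoids $\Sigma$. The same holds on the right.

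The gate has two elementary properties.

**(G1)** *A geodesic that crosses at time $t_c$ is at distance at least $1$ from $\Sigma$ when $3\le|t-t_c|\le500$. A geodesic issued from $\Sigma$ does not cross before time $500$.*

**(G2)** *Let two segments avoiding $\Sigma$, except possibly at their ends, run from one short side to the other in a free rectangle of width at most $1/10$. If one of them crosses, at a point at distance at least $3$ from the short sides, then the other crosses within distance $1/5$ of that point.*

Indeed, the corners lie within distance $\sqrt2$ of a crossing point and are not on the crossing line, which gives (G1). In (G2) the corners are not inside the free rectangle, so each lies on the same side of both segments. The distance bound holds because a crossing line has slope at most $1/2$ in absolute value.

A *ray* is a triple $s=(p,\theta,\pm)$ with $p\in\Sigma$ and $\theta\in\mathbb R/\alpha_p\mathbb Z$. We identify it with the geodesic from $p$ in direction $\theta$. The label $+$ stands for a trajectory leaving $p$. The label $-$ stands for a trajectory arriving at $p$, read backwards, so its crossings are taken from right to left. Time reversal exchanges the two labels, and we give each argument for one of them.

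The rays form a finite union of circles, and $|A|$ is the Lebesgue measure of a set $A$ of rays. Let $T(s)\in[500,\infty]$ be the first crossing time of $s$, and put
$$w^\pm(s)=\inf_{0<t\le T(s)+4}\ell^\pm(s(t)),\qquad w=\min(w^+,w^-),\qquad W=\max(w^+,w^-).$$
By (G1), a small clearance cannot occur at times in $[T(s)+3,T(s)+500]$. We discard the countably many rays that are saddle connections. Other null sets of rays, and the null sets of geodesics associated with them, are discarded as they appear.

The map $\sigma(p,\theta,\pm)=(p,\theta+\pi,\mp)$ preserves the measure. The rays $\sigma s$ and $\sigma^{-1}s$ are the *neighbors* of $s$. A ray and one of its neighbors form a straight line on one side of $p$.

For small $y\ne0$, let $z(s,y)$ be the vector parallel to $s$ at signed distance $y$ from $p$, on the perpendicular to $s$ at $p$. In the coordinates $(s,y,t)\mapsto\varphi_tz(s,y)$, the measure vol is $d\theta\,dy\,dt$.

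### 3.2 Few rays are critical

**Lemma 1: Area bound.** *The rays whose two clearances exceed $\kappa$ throughout $(0,L]$ have measure at most $C/(\kappa L)$. In particular, almost every ray with $T(s)=\infty$ has $w(s)=0$.*

**Proof.** For such rays with a given label, the vectors $\varphi_tz(s,y)$, with $0<t<L$ and $0<|y|<\kappa/2$, are all distinct. Indeed, going backwards from one of them, $z(s,y)$ is the first vector with a clearance below $\kappa/2$. Their total volume is at most $\mathrm{vol}(\Omega)$. □

**Lemma 2: Unbalanced clearances are rare.** *For $K\ge2$,*
$$|\{s:\ w(s)<\eta/K,\ W(s)\ge\eta\}|\le C\left(\eta+\frac{\log(K/\eta)}K\right).$$

**Proof.** Fix $p$ and a label. By symmetry, assume that $w^+<\eta/K$ and $w^-\ge\eta$. Let $t(s)$ be the first time at which $\ell^+\le\eta/K$. Then $\rho\le t(s)\le T(s)+3$. By Lemma 1, the rays with $t(s)>K/\eta^2$ have measure at most $C\eta$. There remain $O(\log(K/\eta))$ dyadic ranges $L\le t(s)<2L$, with $L\ge\rho/2$. We show that each contributes at most $C/K$.

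Let $s,s'$ be in the same range, with directions $\theta<\theta'<\theta+\eta/(4L)$. The point of $\Sigma$ seen from $s$ at time $t(s)$ is joined to $p$ by the diagonal of a free rectangle. This diagonal is a saddle connection. Its direction lies in $(\theta,\theta+\eta/(KL))$, and its length is at most $t(s)+\eta$.

We claim that this length is at most $L'=\min(3L,T(s')+4)$. This is clear if $L'=3L$. Otherwise, $s$ runs through the free rectangle of width $\eta$ and length $L'$ on the right of $s'$. By (G2), $T(s)\le T(s')+1/5$, and the claim follows.

That rectangle contains every segment from $p$ of length at most $L'$ and direction in $(\theta,\theta']$, so none of these is a saddle connection. Hence $\theta'-\theta<\eta/(KL)$. Each interval of length $\eta/(4L)$ thus contributes at most $\eta/(KL)$, and $CL/\eta$ such intervals cover the circle. □

At scale $\varepsilon$, we say that a ray is

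- *open* if $w(s)>2\varepsilon$ (then $T(s)<\infty$, by Lemma 1);
- *critical* if $w(s)\le10\varepsilon$ and $W(s)\ge\varepsilon/2$.

A ray may be both. Let $N(\varepsilon)$ be the measure of the critical rays.

**Theorem 2: Existence of good scales.** *One has $\liminf_{\varepsilon\to0}N(\varepsilon)\log(1/\varepsilon)=0$.*

**Proof.** Take $\varepsilon=2^{-j}$ with $j$ large, $K=j^3$ and $\eta=11K\varepsilon$. By Lemma 2, the critical rays with $W\ge\eta$ have measure $O(j^{-2})$. The other critical rays satisfy
$$2^{-j-1}\le W(s)<11j^32^{-j}.$$
For a fixed ray, if $j_0$ is the first index with this property, then every other one satisfies $j-j_0\le C\log j_0$. The sum of $1/\log j$ over these indices is therefore bounded. Integrating over the rays gives
$$\sum_j\frac{N(2^{-j})}{\log j}<\infty.$$
Since $\sum_j1/(j\log j)$ diverges, $\liminf_j jN(2^{-j})=0$. □

### 3.3 Neighboring rays mostly agree

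We write $N=N(\varepsilon)$ and define three sets of rays:

- $D$ consists of the critical rays and of the open rays that have a non-open neighbor;
- $Z$ consists of the rays $s$ such that no $\sigma^is$, $i\in\mathbb Z$, is open;
- $B$ consists of the non-open rays outside $Z$.

**Lemma 3.** *For all sufficiently small $\varepsilon$, $|D|+|B|\le CN$.*

**Proof.** *Step 1: the set $D$.* The rays with a critical neighbor have measure at most $2N$. It remains to count the pairs of neighbors $(s,s')$ such that $s$ is open and $s'$ is neither open nor critical. For such a pair, $W(s')<\varepsilon/2$.

Consider the side on which $s$ and $s'$ form a straight line. Let $t_1\le T(s')+4$ be the first time at which the clearance of $s'$ on this side is at most $2\varepsilon$. Let $y$ be this clearance and $q\in\Sigma$ the corresponding point. On this side there is a free rectangle of width $2\varepsilon$, running along $s'$ up to time $t_1$ and along $s$ up to time $T(s)+5$. Let $s''$ be the ray from $q$ that runs back through this rectangle, with the label of $s$.

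By (G2), $T(s'')\le t_1+T(s)+1$. Moreover $t_1\le T(s'')+4$. Otherwise (G2) would give $T(s')\le t_1-T(s'')+1\le t_1-499$, contrary to the choice of $t_1$.

So on one side the minimal clearance of $s''$ equals $y$, and it is attained only at time $t_1$, when $s''$ passes $p$. On the other side it is at least $2\varepsilon-y$. Thus $w(s'')\le2\varepsilon$ and $W(s'')\ge\varepsilon$, and $s''$ is critical.

The ray $s''$ and the choice of a side determine the passage at $p$, hence the pair $(s,s')$. The map $(s,s')\mapsto s''$ is therefore at most two-to-one. It is a rotation of directions on each of countably many measurable pieces, indexed by the label, the side and the saddle connection from $p$ to $q$. So these pairs have measure at most $2N$, and $|D|\le5N$.

*Step 2: the set $B$.* We claim that there is $k$, independent of $\varepsilon$, such that almost every $s\notin Z$ has an open iterate $\sigma^is$ with $0\le i\le k$. There are three cases for the origin $p$ of $s$.

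- If $\alpha_p/\pi$ is rational, then $\sigma$ is periodic on the rays from $p$.
- If $\alpha_p/\pi$ is irrational and some ray from $p$ crosses, then a fixed interval of rays around it is open for all small $\varepsilon$. The map $\sigma$ is minimal on the two circles of rays from $p$, so this interval is reached in a bounded number of steps.
- If no ray from $p$ crosses, then almost all of them are in $Z$, by Lemma 1.

Hence almost every ray of $B$ reaches $D$ in at most $k$ steps, and $|B|\le k|D|$. □

## 4 An almost invariant function, and how to bound its energy

### 4.1 Two identities

In an oriented Euclidean chart, with direction $\theta$, the generators of $\varphi$ and $\psi$ are
$$X=\eta_++\eta_-,\qquad Y=i(\eta_+-\eta_-),\qquad\text{where }\eta_\pm=\tfrac12e^{\pm i\theta}(\partial_1\mp i\partial_2).$$
We write $\nabla=(\partial_1,\partial_2)$. A function is *parallel* if it is locally independent of the position in these charts. For $u\in L^2(\Omega)$, let $u_n$ be its component proportional to $e^{in\theta}$ in each fiber. The Hilbert transform $H$ multiplies $u_n$ by $-i\,\mathrm{sign}(n)$, and the Poisson operator $\Pi_a$ multiplies it by $e^{-a|n|}$. These notions do not depend on the chart. Unmarked norms and scalar products are those of $L^2(\Omega)$.

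Equation (1) below is the flat case of the identities of [6, 17]; see also [4]. We include the proof.

**Lemma 4.** *Let $u$ be real, bounded, parallel near $\Sigma$, and smooth in the position with bounded derivatives. Then*
$$\|\nabla u_0\|^2+\|\nabla u_1\|^2=2\langle Xu,HYu\rangle,\tag{1}$$
$$\|\nabla u_{n+1}\|\le\|\nabla u_{n-1}\|+2\|Xu\|,\tag{2}$$
*and, for $a>0$,*
$$\Pi_aHYu=\frac{X\Pi_au-(\cosh a)\,\Pi_aXu}{\sinh a}+(Xu)_0.\tag{3}$$

**Proof.** The operators $\eta_\pm$ commute and $\eta_+^*=-\eta_-$. The derivatives of $u$ vanish near $\Sigma$, so integration by parts gives $\|\eta_+u_n\|=\|\eta_-u_n\|=\frac12\|\nabla u_n\|$. We have
$$(Xu)_n=\eta_+u_{n-1}+\eta_-u_{n+1},\qquad(HYu)_n=\mathrm{sign}(n)\,(\eta_+u_{n-1}-\eta_-u_{n+1}).$$
The first formula gives (2). Together they give
$$4\langle Xu,HYu\rangle=\sum_n\mathrm{sign}(n)\left(\|\nabla u_{n-1}\|^2-\|\nabla u_{n+1}\|^2\right).$$
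This sum telescopes to (1), because $u_{-1}=\overline{u_1}$.

For $n\ne0$, the same formulas give $(X\Pi_au)_n=e^{-a|n|}\big((\cosh a)(Xu)_n+(\sinh a)(HYu)_n\big)$. Finally $(X\Pi_au)_0=e^{-a}(Xu)_0$. This proves (3). □

### 4.2 Construction of the function

Almost every geodesic is defined for all times. An *encounter* is a time at which one of its clearances is less than $\varepsilon$. At an encounter the geodesic passes a point of $\Sigma$. It arrives parallel to a ray with label $-$ and leaves parallel to a neighboring ray with label $+$. The *value* of the encounter is $0$ if both rays are open, and $1$ otherwise.

Encounters are separated by times at least $\rho$, and they cut the geodesic into *arcs*. A crossing at time $t_c$ is *clean* if there is no encounter in $[t_c-4,t_c+4]$.

**Lemma 5.** *Let an arc begin at time $0$ with the vector $z(s,y)$, where $|y|<\varepsilon$.*

*a) If $s$ is open, the arc has a clean crossing.*

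*b) If the arc has a first clean crossing at time $t_c$, then $t_c\ge500$, $|T(s)-t_c|\le1/5$ and $W(s)\ge\varepsilon$.*

**Proof.** In (a), the rectangle of half-width $2\varepsilon$ around $s$ is free up to time $T(s)+5$. So the arc lasts until that time, and it crosses by (G2).

In (b), (G1) shows that $t_c\ge500$ and that the arc lasts beyond $t_c+5$. The rectangle of half-width $\varepsilon$ around the arc is free. It contains $s$ and a strip of width $\varepsilon$ on one side of $s$. We conclude by (G1) and (G2). □

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. We define $G:\Omega\to[0,1]$ arc by arc.

- On an arc without a clean crossing, $G=1$. By Lemma 5(a), the encounters at its ends have value $1$.
- On an arc with a clean crossing, $G=0$ except on at most two *tails*. If the arc begins at time $0$ with an encounter of value $1$, and its first clean crossing is at time $t_c$, we put $G=\chi(t/t_c)$ on $[0,t_c]$. This is a tail of *length* $t_c$. If the arc ends with an encounter of value $1$, we add a tail there by time reversal.

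Thus $G$ is smooth along almost every geodesic, and near each encounter it equals the value of that encounter. By Lemma 5(b), the ray along which a tail starts belongs to $D$: either it is not open, and then it is critical, or it is open and has a non-open neighbor.

Let $r$ be the distance to $\Sigma$. Almost every vector with $r<\varepsilon$ has the form $\varphi_tz(s,y)$, with $|t|,|y|<\varepsilon$ and $s$ labelled $+$. We put $b=1_Z(s)$ at this vector. Under parallel displacement, the direction of $s$ is constant apart from jumps of $2\pi$. Since $Z$ is invariant under $\sigma$, the function $b$ is parallel. Moreover $G=b$ unless one of the two rays of the encounter is in $B$. By Lemma 3,
$$\int_{\{r<\varepsilon\}}|G-b|^2\le C\varepsilon^2N.\tag{4}$$

Let $J$ be convolution in the position, at fixed direction, with a smooth radial probability density rescaled to the disc of radius $\varepsilon/100$. It is defined where $r>\varepsilon/100$ and commutes with $X$. It is an average of compositions with the maps $\psi_y\varphi_t$, so it does not increase $L^1$, $L^2$ or $L^\infty$ norms, and $\nabla J$ multiplies them by at most $C/\varepsilon$.

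Let $\zeta$ be a smooth cutoff at scale $\varepsilon$, equal to $1$ for $r\le\varepsilon/4$ and to $0$ for $r\ge\varepsilon/2$. We define
$$u=\zeta b+(1-\zeta)JG.$$
This function satisfies the assumptions of Lemma 4, with $0\le u\le1$ and $|\nabla u|\le C/\varepsilon$.

### 4.3 The energy estimate

**Theorem 3: The critical rays control the energy.** *For all sufficiently small $\varepsilon$ and all $n\in\mathbb Z$,*
$$\|\nabla u_n\|^2\le C(1+n^2)\,N(\varepsilon).$$

**Proof.** *Step 1: we sort the tails by length.* Write $XG=\sum_{k\ge8}h_k$, where $h_k$ comes from the tails with length in $[2^k,2^{k+1})$. Then $|h_k|\le C2^{-k}$ and $|Xh_k|\le C4^{-k}$. Put
$$D_k=\{s\in D:\ 2^{k-4}\le T(s)\le2^{k+4}\},\qquad d_k=|D_k|.$$
By Lemma 3, $\sum_kd_k\le CN$.

For a set $A$ of rays, let $\mathrm{Tube}(A,L)$ be the set of vectors $\varphi_tz(s,y)$ with $s\in A$, $0<|y|<2\varepsilon$ and $0\le t\le L$, reversed when the label is $-$. Then
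$$\mathrm{vol}(\mathrm{Tube}(A,L))\le4\varepsilon L|A|.\tag{5}$$
The function $h_k$ vanishes outside $\mathrm{Tube}(D_k,2^{k+1})$. Therefore $g_k=Jh_k$ satisfies
$$\|g_k\|_\infty\le C2^{-k},\qquad\|g_k\|_1\le C\varepsilon d_k,\qquad\|g_k\|^2+\|Xg_k\|_1\le C\varepsilon2^{-k}d_k.\tag{6}$$

Since $h_k=0$ for $r<\varepsilon$, we have $g_k=0$ for $r\le\varepsilon/2$. Hence
$$Xu=g_*+\sum_kg_k,\qquad g_*=(X\zeta)(b-JG).$$
On $\{r\le\varepsilon/2\}$ we have $u-b=(1-\zeta)J(G-b)$. By (4), the integral of $|\nabla u|^2$ over this set is at most $CN$. As $H$ is an $L^2$ contraction in each fiber, we obtain, using (6) for the second bound,
$$|\langle g_*,HYu\rangle|\le CN,\qquad\|Xu\|^2\le CN.\tag{7}$$
By (1), (2) and (7), it remains to prove that $\sum_k|\langle g_k,HYu\rangle|\le CN$.

*Step 2: we describe the neighborhood of the tails.* Let $a_k=\varepsilon2^{-k}/100$. Let $V_k$ be the set of vectors obtained from some $z_0$ with $h_k(z_0)\ne0$ by moving the base point by less than $\varepsilon/50$ and rotating by less than $a_k$. We show that
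$$V_k\cap V_l=\emptyset\quad\text{if }k\ge l+4,\tag{8}$$
$$\mathrm{vol}(V_k\cap\{G\ne0\})\le C\varepsilon2^kd_k.\tag{9}$$

Let $z\in V_k$ come from $z_0=\varphi_{t_0}z(s_0,y_0)$, on a tail of length $t_c$, so that $t_c/3\le t_0\le2t_c/3$. Over the whole range $[0,t_c+5]$, the geodesic of $z$ stays within $\varepsilon/10$ of the arc of $z_0$, inside the free rectangle around that arc. By (G2), it has a crossing within time $2^{k+1}$ of $z$, and none within time $2^{k-2}$. This proves (8).

Following this geodesic back to the origin of $s_0$, we can write
$$z=\varphi_tz(s,y),\qquad\mathrm{dist}(s,s_0)<a_k,\qquad|y|<2\varepsilon,\qquad|t-t_0|<1.$$
To prove (9), we distinguish two cases.

*Step 2a: the case $w(s_0)\le8\varepsilon$.* By Lemma 5(b), $W(s_0)\ge\varepsilon$. Rotate $s_0$ by at most $a_k$ towards the side with the larger clearance. The rotated ray stays within $\varepsilon/10$ of $s_0$, in the free rectangle on that side. By (G2), its crossing time changes by less than $1/2$. Its minimal clearance is at least $\varepsilon/2$ on that side and at most $9\varepsilon$ on the other. So it belongs to $D_k$.

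Each such $s_0$ is thus an endpoint of an interval of length $a_k$ contained in $D_k$, up to a null set. The $a_k$-neighborhood $A$ of the union of these intervals has measure at most $3d_k$, and $z\in\mathrm{Tube}(A,2^{k+1})$.

*Step 2b: the case $w(s_0)>8\varepsilon$.* Take $z(s,y)$ as the origin of time. The geodesic of $z$ has no encounter in $(0,t_c+5]$, so the arc of $z$ has a clean crossing ahead of $z$, before time $t_c+1$. If $G(z)\ne0$, then $z$ must lie on the initial tail of this arc.

Let this tail run from time $-t'\le0$ to time $t''\le t_c+1$. Since $G(z)\ne0$, we have $t'+t<\frac23(t'+t'')$, which gives $t'<2t''$. The length of the tail is therefore between $t\ge2^{k-2}$ and $3t''\le2^{k+3}$. So its ray belongs to $D_k$, and $z\in\mathrm{Tube}(D_k,2^{k+3})$.

By (5), the two cases together give (9).

*Step 3: we bound the high angular frequencies.* In each fiber, $(1-\Pi_a)H$ is an $L^2$ contraction. Away from $\beta=0$, its convolution kernel is
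$$\frac1{2\pi}\,\frac{(1-e^{-a})^2\cot(\beta/2)}{(1-e^{-a})^2+4e^{-a}\sin^2(\beta/2)}=O\!\left(\frac{a^2}{|\beta|^3}\right),\qquad|\beta|\le\pi.$$
The integral of its absolute value over $|\beta|\ge a$ is bounded.

Let $V_k'$ be defined like $V_k$, with $\varepsilon/100$ in place of $\varepsilon/50$. At a vector where $g_k\neq0$, the part of $Yu$ outside $V_k'$ is at angular distance at least $a_k$, so it contributes at most $C/\varepsilon$ to $(1-\Pi_{a_k})HYu$. On $V_k'$ we have $Yu=YJ(G1_{V_k})$, whose squared norm is at most $C2^kd_k/\varepsilon$ by (9). With (6), this gives
$$|\langle g_k,(1-\Pi_{a_k})HYu\rangle|\le\frac C\varepsilon\|g_k\|_1+C\|g_k\|\sqrt{2^kd_k/\varepsilon}\le Cd_k.\tag{10}$$

*Step 4: we bound the low angular frequencies.* We apply (3) and integrate its first term by parts. The function $g_*$ vanishes on every fiber where $g_k$ does not. Since $|\Pi_au|\le1$ and $\sum_l|g_l|\le C$,
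$$|\langle g_k,\Pi_{a_k}HYu\rangle|\le\frac{\|Xg_k\|_1}{a_k}+C\|g_k\|_1+\frac C{a_k}\sum_l\langle|g_k|,\Pi_{a_k}|g_l|\rangle.$$
By (6), the first two terms are at most $Cd_k$. So is the part of the sum with $l\ge k-3$, because $\sum_{l\ge k-3}|g_l|\le C2^{-k}$.

Now let $l\le k-4$. By (8), in each fiber the sets $\{g_k\ne0\}$ and $\{g_l\ne0\}$ are at angular distance at least $a_l$. The Poisson kernel is $O(a/\beta^2)$, so $\Pi_{a_k}|g_k|\le C2^{-k}a_k/a_l$ wherever $g_l\ne0$. By symmetry of $\Pi_{a_k}$,
$$\frac1{a_k}\langle|g_k|,\Pi_{a_k}|g_l|\rangle\le\frac{C2^{-k}}{a_l}\|g_l\|_1\le C2^{l-k}d_l.$$

*Step 5: conclusion of the proof.* Summing (10) and the bounds of Step 4 over $k$ and $l$, we get $\sum_k|\langle g_k,HYu\rangle|\le C\sum_kd_k\le CN$. □

### 4.4 Proof of Theorem 1′

Suppose that the set $E$ of rays $(x_0,\theta,+)$ that never cross has positive measure. By Theorem 2, we can let $\varepsilon\to0$ along a sequence such that $N(\varepsilon)\log(1/\varepsilon)\to0$. We consider the corresponding functions $u$.

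*Step 1: $u_0$ is bounded below near $x_0$.* By Lemma 1, almost every ray of $E$ is non-open, so it belongs to $Z\cup B$. On the circle of radius $\varepsilon/4$ around $x_0$ we have $u=b$. Let $f(R)$ be the mean of $u_0$ on the circle of radius $R$ around $x_0$. For small $\varepsilon$,
$$f(\varepsilon/4)\ge\frac{|E|-|B|}{\alpha_{x_0}}\ge\frac{|E|}{2\alpha_{x_0}}.$$
By the Cauchy–Schwarz inequality and Theorem 3, uniformly for $\varepsilon/4\le R\le\rho$,
$$|f(R)-f(\varepsilon/4)|^2\le\log\frac{4\rho}\varepsilon\int_{\varepsilon/4}^\rho|f'(t)|^2\,t\,dt\le CN(\varepsilon)\log\frac1\varepsilon\longrightarrow0.$$
So the mean of $u_0$ on the fixed disc of radius $\rho$ around $x_0$ stays bounded away from $0$.

*Step 2: $u$ tends weakly to $0$.* Let $v$ be a weak limit point of $u$ in $L^2(\Omega)$. By Theorem 3, each $v_n$ is parallel, so locally it is a constant multiple of $e^{in\theta}$. For $n\ne0$, some holonomy rotation changes $e^{in\theta}$, because the holonomy group is infinite. Hence $v_n=0$, and $v$ is constant.

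Now consider a small fixed neighborhood of the vector pointing to the right at the center of the gate. For small $\varepsilon$, each of its vectors is within time $1$ of a clean crossing, so $G=0$ there. Thus $u=0$ on a smaller fixed neighborhood, and $v=0$.

The two steps contradict each other. Almost every geodesic from $x_0$ therefore crosses the gate. By the reduction of Section 3.1, this proves Theorem 1′. □

## 5 Discussion

### Discussion on the starting point

A point has zero capacity in the plane, so a bound on $\|\nabla u_0\|$ that merely tends to $0$ says nothing about $u_0(x_0)$. The bound must beat $1/\log(1/\varepsilon)$, which is the order of the capacity of a disc of radius $\varepsilon$.

Theorem 2 provides just enough. Outside a small exceptional set, each ray is critical for only $O(\log\log(1/\varepsilon))$ dyadic scales. One more factor of this size in Theorem 3 would defeat the argument. This is the reason for the tails: they carry the transitions of $G$ into free rectangles, where Equation (3) controls the Hilbert transform without a logarithmic loss.

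### Discussion on billiards as samplers

Our result falls short of the conjecture of [5] in two respects. Firstly, density shows that every region is visited, but not that it is visited with the right frequency. The counting of Section 3 relies on the fact that a segment containing a crossing keeps it when extended. Time averages have no such property.

Secondly, the proof is planar. In higher dimensions the capacity of a small ball is polynomially small in its radius, and Theorem 2 would be far too weak.

We also do not show that the dark set has measure zero, only that it is nowhere dense.

## 6 Conclusions

In a polygon, a random direction is enough to remove the dependence of a billiard's reach on its starting point. Every open set is almost surely visited, and the probability of missing it up to time $T$ tends to $0$ uniformly in the starting point. No arithmetic or genericity assumption is required. The same theorem excludes dark open regions in all mirrored polygons and proves the conjecture of O'Rourke and Petrovici.

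Two questions remain: equidistribution from every starting point in irrational polygons, and density from every starting point in polytopes of dimension at least three.
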